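# Diversity and Discrepancy in Large Population Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ players who each use their best-scoring strategy. They are kept diverse by random virtual points, dealt throughout the game instead of only at its start. The environment sees their choices and then selects one of $M$ outcomes with bounded payoffs. For a fixed number of strategies per player, we prove that the expected regret of the *whole population* is $O(N/\sqrt T+\sqrt M)$ per round over $T$ rounds. For $M\le N$, even a central planner cannot improve this order in the worst case. With two strategies per player, the long-run regret is also at most a polylogarithmic multiple of one plus the hereditary discrepancy of the payoffs. If the outcomes are closed under a change of sign, no rule can guarantee less than that discrepancy. In the Minority Game with $D=O(N)$ histories and random strategies, the rule gives a long-run total loss of $O(\sqrt D)$ per round, for real as well as adversarial histories. With suitably scaled linear payoffs it gives a variance of $O(D+\ln^2N)$. In contrast, for certain strategy tables, no choice of initial preferences alone prevents every player from eventually losing every round.

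## 1 Introduction

Players who learn from the same public signal tend to react to it together. In a large population this can ruin a learning rule that would serve one player well. The standard example is the Minority Game (MG) [1], in which $N$ players repeatedly try to take the less popular of two decisions. When the number $D$ of histories that they distinguish is small, they switch strategies in crowds and do much worse than by tossing coins [2].

Wong, Lim and Luo [3] proposed diversity as a cure for this maladaptation. They gave each player $R$ random virtual points before the game. For $D\ll\ln N$ they calculated that the number of players switching in a round falls to order $N/\sqrt R$; see also [4]. They suggested that diversity should help distributed learning more generally. We ask how efficient diversity can make a population, and in which games.

Previous work gives two points of comparison. The first is the regret of a single player. Random virtual points go back to Hannan [5]. Devroye, Lugosi and Neu [6] let them accumulate as random walks, and proved optimal regret against an environment that ignores the player. Such guarantees need not survive when the environment adapts; see [7] for a related rule. The environment of the MG is very adaptive, since it responds to the choices of the current round. Drawing fresh randomness in every round does not solve the problem. If identical players choose independently between two decisions, their total is a sum of independent, identically distributed signs, and its mean size is at least of order $\sqrt N$.

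The second is central planning. Spencer [8] proved that any number of vectors in $[-1,1]^D$ can be given signs so that every coordinate of the sum is $O(\sqrt D)$. This order is optimal. Algorithms that find such signs, for example [9–11], coordinate the variables using the whole matrix.

We show that selfish players reach Spencer's bound on their own, provided that the random points keep arriving during the game. Each player sees only the payoffs of her own strategies. The rule is that of [6]. Our contribution is a guarantee for a population using it against a fully informed environment.

The proof is a chaining argument over time scales, run backwards from the present round. It uses the fact that scores remember how often each outcome occurred, but not in which order. Related counts of unordered sums appear in discrepancy theory in [12, 13].

## 2 The Game

There are $N\ge2$ players, each holding $s\ge2$ strategies. At round $t=0,1,\dots$, player $i$ has virtual points $q_i(t)\in\mathbb R^s$. She uses the strategy $a_i(t)$ with the most points, with ties going to the lowest label. The environment then announces an *outcome*, an array $g(t)\in[-1,1]^{N\times s}$, and she receives $g_{ia_i(t)}(t)$. The points are updated by

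$$q(t+1)=q(t)+g(t)+z(t),\tag{1}$$

where the entries of $z(t)$ are independent fair coins with values $0$ and $1$. For $s=2$, the preference accumulated from the coins after $t$ rounds is binomial, as in [3], with $2t$ in the role of $R$.

The environment may know everything except the coins not yet tossed. Formally, there is a filtration $(\mathcal F_t)$ such that $q(t)$ and $g(t)$ are $\mathcal F_t$-measurable and $z(t)$ is independent of $\mathcal F_t$.

Write $\operatorname{osc}$ for the largest entry of a vector minus the smallest. The initial points are arbitrary and fixed, and we put $L=\sum_i\operatorname{osc}q_i(0)$. The *total regret* is

$$\operatorname{Reg}(T)=\sum_{i=1}^N\Big[\max_a\sum_{t<T}\big(g_{ia}(t)-g_{ia_i(t)}(t)\big)\Big]^+ .$$

Because of the positive parts, a bound on it applies to every subpopulation. As usual in the MG, unused strategies are evaluated on the outcomes that actually occurred.

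The *gap* of a vector is its largest entry minus its second largest. A player is *marginal* if her gap is at most $3$. Only marginal players can switch in the next round. We denote their number by $n(t)$.

In the MG, $N$ is odd and each strategy is a table of decisions $\xi_{ia}^\mu=\pm1$, indexed by $D$ histories $\mu$. The attendance and the outcome are

$$A(t)=\sum_i\xi^{\mu(t)}_{ia_i(t)},\qquad g_{ia}(t)=-\xi_{ia}^{\mu(t)}\operatorname{sgn}A(t).$$

There are thus at most $2D$ outcomes, and the population loses $|A(t)|$ real points in round $t$. With *real histories*, $D=2^m$ and $\mu(t)$ lists the last $m$ winning decisions. We also allow any other $\mathcal F_t$-measurable choice of $\mu(t)$.

The tables may contain a bias that no mixture of strategies removes. We measure it by

$$\Delta=\min_p\max_\mu\Big|\sum_{i,a}p_{ia}\xi_{ia}^\mu\Big|,$$

where each $p_i$ is a probability vector.

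We also consider the MG with *linear payoffs at scale* $\Lambda$. There the update (1) is applied $\lceil|A(t)|/\Lambda\rceil$ times after round $t$, with the same outcome and fresh coins each time.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Main Features of the Game

Define

$$S(N,M)=\begin{cases}\sqrt M,&M\le N,\\ \sqrt{N\ln(eM/N)},&M>N.\end{cases}$$

This is the order of Spencer's bound. It never exceeds $\sqrt M$.

**Theorem 1.** *Suppose the outcomes belong to a fixed set of at most $M$ arrays, where $M\ge2$. Let $S=S(N,M)$.*

*(a) For $t\ge1$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$n(t)\le C\sqrt{\ln s}\,\Big(\frac N{\sqrt t}+S+x\Big).$$

*(b) For every $T\ge1$,*
$$\frac{\mathbb E\operatorname{Reg}(T)}T\le C\sqrt{\ln s}\,\Big(\frac N{\sqrt T}+S\Big)+\frac LT .$$
*Almost surely, $\limsup_T\operatorname{Reg}(T)/T\le C\sqrt{\ln s}\,S$.*

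*(c) If $M\le2^N$, then for every $T$ there is an environment with at most $M$ outcomes in which every method of choosing strategies, even a centralized one, has*
$$\mathbb E\operatorname{Reg}(T)/T\ge c\,(N/\sqrt T+S).$$

For fixed $s$ and $L=0$, the rule (1) is therefore minimax optimal in $N$, $M$ and $T$ together, although it uses none of them. The term $N/\sqrt t$ is the scaling law of [3]. The term $S$ is the maladaptation that an informed environment can sustain. Any one player can be exploited, but the total damage stays bounded as the population grows.

The physical picture is as follows. The last $\tau$ rounds blur each score by about $\sqrt\tau$. In those rounds the environment can produce at most $e^{h(\tau)}$ different net displacements, where $h(\tau)=\ln\binom{\tau+M}{\tau}$. It can therefore steer about $h(\tau)$ extra players to within $\sqrt\tau$ of a tie. Each of them is marginal with probability about $1/\sqrt\tau$. The product $h(\tau)/\sqrt\tau$ peaks at $\tau$ of order $M$, where it is of order $\sqrt M$.

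Theorem 1 contains Spencer's theorem. Given $V\in[-1,1]^{D\times N}$, take the outcomes $g_{i1}=-g_{i2}=\pm V_{\mu i}$, and let $\sigma(t)\in\{\pm1\}^N$ record the players' choices. If the environment always selects the worst signed row, then $\operatorname{Reg}(T)\ge\sum_{t<T}\|V\sigma(t)\|_\infty$. With $L=0$ and $S=S(N,2D)$, the best of the first $\lceil N^2/S^2\rceil$ sign vectors has expected discrepancy $O(S)$.

The same rule also takes advantage of structure in the payoffs. For an $M\times N$ matrix $V$, the *hereditary discrepancy* is

$$\operatorname{herdisc}V=\max_{I\subseteq\{1,\dots,N\}}\ \min_{\sigma\in\{\pm1\}^I}\ \max_\mu\Big|\sum_{i\in I}V_{\mu i}\sigma_i\Big|.$$

Let $\gamma_2(V)$ be the least $\gamma$ for which $V_{\mu i}=\langle u_\mu,w_i\rangle$ in some Hilbert space, with all $|u_\mu|\le\gamma$ and all $|w_i|\le1$. Matoušek, Nikolov and Talwar [14] proved that $\gamma_2(V)\le C\ln M\cdot\operatorname{herdisc}V$ for $M\ge2$.

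**Theorem 2.** *Let $s=2$, let $v_i(t)=(g_{i1}(t)-g_{i2}(t))/2$, and let $V\in[-1,1]^{M\times N}$ with $M\ge2$.*

*(a) Suppose that $v(t)$ always lies within $N^{-2}$ of a row of $V$ in the maximum norm. Put*
$$B=(1+\gamma_2(V))\,(\ln N)^3\ln(MN)\le C\,(1+\operatorname{herdisc}V)\ln^5(MN).$$
*Then $\mathbb E\operatorname{Reg}(T)/T\le C(N/\sqrt T+B)+L/T$. Almost surely, $\limsup_T\operatorname{Reg}(T)/T\le CB$.*

*(b) Suppose that the set of rows of $V$ is closed under negation and that the environment may select any row. Then it can force $\operatorname{Reg}(T)\ge T\operatorname{herdisc}V$ against every method of choosing strategies.*

Consider, for example, the summarization games of Kearns and Mansour [15]. Each payoff is a function of one public number $y\in[0,1]$, and we take these functions to be $1$-Lipschitz. The identity

$$v_i(y)=v_i(0)+\int_0^1\mathbf 1_{[0,y]}\,v_i'$$

is a factorization in $\mathbb R\oplus L^2[0,1]$, and it gives $\gamma_2\le2$. Take the rows of $V$ at the multiples of $N^{-2}$. Theorem 2 then bounds the long-run regret of the entire population by $O(\ln^4N)$ per round, however $y$ depends on the play.

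We now return to the MG.

**Theorem 3.** *Consider the MG with the rule (1), any strategy tables, and real, random or adversarial histories. Let $S=S(N,2D)\le\sqrt{2D}$.*

*(a) With sign payoffs,*
$$\mathbb E\,\frac1T\sum_{t<T}|A(t)|\le\Delta+C\sqrt{\ln s}\,\Big(\frac N{\sqrt T}+S\Big)+\frac LT .$$
*The upper limit of this time average is almost surely at most $\Delta+C\sqrt{\ln s}\,S$.*

*(b) There is an absolute constant $C_0$ such that, with linear payoffs at any scale $\Lambda\ge C_0\sqrt{\ln s}\,(S+\ln N)$, almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}A(t)^2\le C(\Delta+\Lambda)^2 .$$

*(c) Suppose the table entries are independent fair signs. With probability at least $1-C(N+D)/N^2$, we have $\Delta\le CS$, and also $\Delta=0$ if $D\le cN$.*

Take random tables, and fix $s$ and the complexity $\alpha=D/N$. With probability tending to one as $N\to\infty$, the long-run loss is $O(\sqrt{\alpha N})$. With linear payoffs at the smallest permitted scale, the variance per player is $O(\alpha)$. Both bounds improve as the players become simpler. Without diversity, the observed trend at small $\alpha$ is the opposite [2].

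It is essential that the random points keep arriving.

**Theorem 4.** *For every large even $m$ there is an MG with real histories, a specified initial history, $s=2$, $N=2^{m-O(\sqrt m)}$ and $\Delta\le1$, with the following property. If the coins are omitted from (1), then for every choice of initial points, $|A(t)|=N$ for all sufficiently large $t$.*

In this game initial diversity of any size ends in the largest possible loss. By Theorem 3, the rule (1) loses at most $N^{1/2+o(1)}$ per round in the long run.

## 4 Dynamics of the Game

We use several standard tools from [16]: symmetrization, the contraction principle, the Efron–Stein inequality, and Bernstein's inequality. We need the last in the following form. If $Y_i\in[0,b]$ are independent and $\nu=\sum_i\mathbb EY_i$, then

$$\mathbb P\Big(\sqrt{\textstyle\sum_iY_i}>\sqrt\nu+\sqrt{by}\Big)\le e^{-y}\qquad(y\ge0).\tag{2}$$

This holds because $(\sqrt\nu+\sqrt{by})^2\ge\nu+\sqrt{2b\nu y}+by/3$.

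**Counting the marginal players.** Put $\tau_0=0$ and $\tau_j=2^{j-1}$ for $j\ge1$. For an array $G$, let $\|G\|=\max_i\operatorname{osc}G_i$.

Fix $J\ge1$. For $1\le j\le J$, let $\mathcal U_j$ be a deterministic set of at most $e^{H_j}$ arrays. We assume that every sum of $\tau_j$ possible outcomes is within $r_j$ of a member of $\mathcal U_j$ in the seminorm $\|\cdot\|$. Put $r_0=0$.

Define functions on $\mathbb R^s$ by

$$f_0(y)=\mathbf 1\{\operatorname{gap}y\le3\},\qquad f_{j-1}^*(y)=\sup_{\operatorname{osc}e\le r_{j-1}+r_j}f_{j-1}(y+e),\qquad f_j(y)=\mathbb Ef^*_{j-1}(y+Z),$$

where $Z$ is the sum of one player's coin vectors over $\tau_j-\tau_{j-1}$ rounds. Let $b_j=\sup f_j$.

**Lemma 5.** *Let $t\ge\tau_J$ and $x\ge0$. Conditionally on $\mathcal F_{t-\tau_J}$, with probability at least $1-e^{-x}$,*

$$\sqrt{n(t)}\le\sqrt{Nb_J}+\sum_{j=1}^J\sqrt{b_{j-1}(H_j+j+x)} .\tag{3}$$

*Proof.* Let $G^j$ be the sum of the outcomes of rounds $t-\tau_j,\dots,t-1$. Choose $U^j\in\mathcal U_j$ with $\|G^j-U^j\|\le r_j$, and put $G^0=U^0=0$. Define

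$$X^j=q(t-\tau_j)+U^j,\qquad n_j=\sum_if_j(X_i^j).$$

Thus $X^j$ approximates the present scores with the coins of the last $\tau_j$ rounds removed. We have $n_0=n(t)$ and $n_J\le Nb_J$.

Let $Z^j$ be the sum of the coins of rounds $t-\tau_j,\dots,t-\tau_{j-1}-1$. By (1),

$$X^{j-1}-X^j-Z^j=(G^j-U^j)-(G^{j-1}-U^{j-1}).$$

The right side has seminorm at most $r_j+r_{j-1}$. Hence

$$n_{j-1}\le\sum_if^*_{j-1}(X^j_i+Z^j_i).\tag{4}$$

Condition on $\mathcal F_{t-\tau_j}$ and fix $U\in\mathcal U_j$. The variables $f^*_{j-1}(q_i(t-\tau_j)+U_i+Z_i^j)$ are independent and lie in $[0,b_{j-1}]$. Their means are $f_j(q_i(t-\tau_j)+U_i)$.

Apply (2) with $y=H_j+j+x$, and take a union bound over $U$. Outside an event of conditional probability $e^{-j-x}$, the resulting inequality holds for all $U$ at once. In particular it holds for $U^j$, however $U^j$ depends on the coins. With (4), this gives

$$\sqrt{n_{j-1}}\le\sqrt{n_j}+\sqrt{b_{j-1}(H_j+j+x)} .$$

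Now sum over $j$, using $\mathcal F_{t-\tau_J}\subseteq\mathcal F_{t-\tau_j}$ and $\sum_{j\ge1}e^{-j}<1$. ∎

The next estimate, and the shifting argument that proves it, are essentially those of [6].

**Lemma 6.** *Let $W\in\mathbb R^s$ have independent $\operatorname{Bin}(\tau,\frac12)$ entries, where $\tau\ge1$. For every $y\in\mathbb R^s$,*
$$\mathbb P(\operatorname{gap}(y+W)\le3)\le C\sqrt{\ln s/\tau}.$$

*Proof.* Let $p$ be the binomial mass function, and let $a^*$ be the leading coordinate of $y+W$. Adding $4$ to the leading coordinate is an injective map, and it produces a gap larger than $3$. Hence

$$\mathbb P(\operatorname{gap}(y+W)>3)\ge\mathbb E\,\frac{p(W_{a^*}+4)}{p(W_{a^*})}.$$

For $0\le k\le\tau$,

$$1-\frac{p(k+1)}{p(k)}=\frac{2k+1-\tau}{k+1}\le\frac{2(2k+1-\tau)^+}{\tau}.$$

It follows that $p(k+4)/p(k)\ge1-8(2k+7-\tau)^+/\tau$. This also holds when $k+4>\tau$, since the right side is then negative. Finally, $\mathbb E\max_a|2W_a-\tau|\le\sqrt{2\tau\ln(2s)}$. ∎

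**From marginal players to regret.** Every score changes in one round by an amount in $[-1,2]$. A player who is not marginal keeps her leading strategy. Therefore

$$\max_aq_{ia}(t+1)\le\max_aq_{ia}(t)+g_{ia_i(t)}(t)+z_{ia_i(t)}(t)+3\cdot\mathbf 1\{i\text{ is marginal at }t\}.$$

Sum this over $t<T$, and bound $\max_aq_{ia}(T)$ below by the final score of each fixed strategy. Summing over players gives

$$\operatorname{Reg}(T)\le L+3\sum_{t<T}n(t)+\sum_i\Big(\Big|\sum_{t<T}\big(z_{ia_i(t)}(t)-\tfrac12\big)\Big|+\max_a\Big|\sum_{t<T}\big(z_{ia}(t)-\tfrac12\big)\Big|\Big).\tag{5}$$

The inner sums are martingales with bounded increments. So the last term has expectation at most $CN\sqrt{T\ln s}$, and it is $o(T)$ almost surely.

We will also use the following fact. Let $Y(t)$ be uniformly bounded and $\mathcal F_t$-measurable, and let $\tau\ge1$ be fixed. Then

$$\mathbb E[Y(t)\mid\mathcal F_{t-\tau}]\le K\ \text{ for all large }t\quad\Longrightarrow\quad\limsup_T\frac1T\sum_{t<T}Y(t)\le K\ \text{ a.s.}\tag{6}$$

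Indeed, along each residue class modulo $\tau$, the variables $Y(t)-\mathbb E[Y(t)\mid\mathcal F_{t-\tau}]$ are bounded martingale differences, so the strong law applies.

**Proof of Theorem 1.** Parts (a) and (b) are trivial if $S\ge N$. Otherwise put $\tau_*=(N/S)^2$, and let $\tau_J$ be the largest power of two not exceeding $\min(t,\tau_*)$.

Take $r_j=0$, and let $\mathcal U_j$ consist of all sums of $\tau_j$ outcomes. Such a sum depends only on how often each outcome occurs. We may therefore take $H_j=h(\tau_j)$, where

$$h(\tau)=\ln\binom{\tau+M}\tau\le\begin{cases}\tau\ln(2eM/\tau),&\tau\le M,\\ M\ln(2e\tau/M),&\tau>M.\end{cases}$$

Here $f_j(y)$ is the probability that $y$ plus the coins of $\tau_j$ rounds has gap at most $3$. By Lemma 6, both $b_j$ and $b_{j-1}$ are at most $C\sqrt{\ln s/\tau_j}$ for $j\ge1$. Thus (3) gives

$$\sqrt{n(t)}\le C(\ln s)^{1/4}\Big[\Big(\frac N{\sqrt{\tau_J}}\Big)^{1/2}+\sum_{j=1}^J\Big(\frac{h(\tau_j)}{\sqrt{\tau_j}}\Big)^{1/2}+1+\sqrt x\Big].\tag{7}$$

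We have $N/\sqrt{\tau_J}\le\sqrt2\,(N/\sqrt t+S)$. It remains to show that the sum in (7) is at most $C\sqrt S$.

Suppose first that $M\le N$. With $\theta=\min(\tau/M,M/\tau)$,

$$h(\tau)/\sqrt\tau\le\sqrt M\,\sqrt\theta\,\ln(2e/\theta).$$

The terms of the sum decay geometrically on both sides of $\tau=M$. So the sum is at most $CM^{1/4}=C\sqrt S$.

Suppose next that $M>N$. Put $\ell=\ln(eM/N)$, so that $\tau_*=N/\ell<M$. For $\tau\le\tau_*$,

$$h(\tau)/\sqrt\tau\le\sqrt\tau\,\big(3\ell+\ln(\tau_*/\tau)\big).$$

So the sum is at most $C(\ell\sqrt{\tau_*})^{1/2}=C\sqrt S$. This proves (a).

Integrating over $x$ bounds $\mathbb En(t)$, and (5) gives the first claim of (b). For $t\ge\tau_*$, the lag $\tau_J$ does not depend on $t$, and (a) holds conditionally on $\mathcal F_{t-\tau_J}$. Hence (5) and (6) give the second claim.

For (c) it is enough to treat $s=2$, since strategies can be duplicated. We take $g_{i2}=-g_{i1}$, so each player's best fixed strategy earns at least zero. It suffices to force each of the two terms separately, and both constructions are classical.

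First let all $g_{i1}(t)$ equal one fresh fair sign. Every player then earns zero in expectation. Her best fixed strategy earns at least $c\sqrt T$ in expectation. This gives the term $N/\sqrt T$.

Next suppose that $V\in[-1,1]^{M'\times N}$, with $M'\le M/2$, satisfies $\|V\sigma\|_\infty\ge cS$ for all sign vectors $\sigma$. Selecting the worst signed row then forces $\operatorname{Reg}(T)\ge cST$. Such a matrix exists in both of the following cases.

- If $M/N$ is at most a large absolute constant, take a Hadamard matrix whose order $k$ is the largest power of two not exceeding $\min(N,M/2)$. Pad it with zero columns. Orthogonality gives $\|V\sigma\|_\infty\ge\sqrt k\ge cS$.
- Otherwise take $\lfloor M/2\rfloor$ rows of independent fair signs. A sum of $N$ fair signs has modulus at least $u$ with probability at least $ce^{-Cu^2/N}$, for $0\le u\le N$. When $u$ is a small multiple of $S$, this probability is at least $4N/M$. So some $\sigma$ has $\|V\sigma\|_\infty<u$ with probability at most $2^Ne^{-N}<1$. ∎

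**Proof of Theorem 2.** Let $\tau_J$ be the largest power of two not exceeding $\min(t,N^2)$, so that $J\le C\ln N$. Write $\gamma=\gamma_2(V)$ and fix a factorization $V_{\mu i}=\langle u_\mu,w_i\rangle$ with $|u_\mu|\le\gamma$ and $|w_i|\le1$.

We first cover the averages of rows. Let $\bar u$ be any average of vectors $u_\mu$, and let $k\ge1$. Sampling $k$ of them independently shows that some average $u'$ of $k$ such vectors has $|\bar u-u'|^2\le\gamma^2/k$. This is Maurey's argument.

Put $\varepsilon=\gamma/k$. As long as $|\langle\bar u-u',w_i\rangle|>\varepsilon$ for some $i$, add $\pm\varepsilon w_i$ to $u'$, with the sign of that inner product. Each such perceptron step reduces $|\bar u-u'|^2$ by more than $\varepsilon^2$, so there are at most $k$ steps. The final $u'$ lies in a fixed set of size at most $M^k(2N+1)^k$. It satisfies $|\langle\bar u-u',w_i\rangle|\le\gamma/k$ for every $i$.

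Apply this with $k=\lfloor\gamma J\sqrt{\tau_j}\rfloor+1$ and multiply by $\tau_j$. The errors between the vectors $v(t)$ and the rows of $V$ add up to at most $\tau_jN^{-2}\le1$. So Lemma 5 applies with

$$r_j=2\sqrt{\tau_j}/J+2,\qquad H_j=(\gamma J\sqrt{\tau_j}+1)\ln(3MN).$$

We next bound $b_j$. Put $k_j=\lceil r_{j-1}+r_j\rceil\le4\sqrt{\tau_j}/J+5$. Define functions on $\mathbb Z$ by

$$\varphi_0=\mathbf 1_{[-3,3]},\qquad\varphi^*_{j-1}(l)=\varphi_{j-1}\big((|l|-k_j)^+\big),\qquad\varphi_j=\varphi_{j-1}^**\pi_j .$$

Here $\pi_j$ is the law of the difference of two independent $\operatorname{Bin}(\tau_j-\tau_{j-1},\frac12)$ variables.

All these functions are even and nonincreasing in $|l|$. Convolution preserves this property, because such functions are nonnegative combinations of indicators of centered intervals. By induction, $f_j(y)\le\varphi_j(\lfloor y_1-y_2\rfloor)$. Hence $b_j\le\varphi_j(0)$.

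Let $m_j=\sum_l\varphi_j(l)$. Since $\max\pi_j\le\tau_j^{-1/2}$, we have $\varphi_j(0)\le m_j/\sqrt{\tau_j}$ for $j\ge1$. Also $\varphi_0(0)=1$ and $m_0=7$. Therefore

$$m_j=m_{j-1}+2k_j\varphi_{j-1}(0)\le m_{j-1}\Big(1+\frac{12}J+\frac{15}{\sqrt{\tau_j}}\Big).$$

The product of these factors over $j\le J$ is bounded by an absolute constant. So $b_j$ and $b_{j-1}$ are at most $C/\sqrt{\tau_j}$. Now (3) gives

$$n(t)\le C\Big(\frac N{\sqrt t}+(1+\gamma J^3)\ln(3MN)+x\Big)$$

with conditional probability at least $1-e^{-x}$. Part (a) follows from (5) and (6) as before.

For (b), let $I$ attain the maximum in the definition of $\operatorname{herdisc}V$. Put $\sigma_i(t)=1$ if player $i$ uses strategy 1, and $\sigma_i(t)=-1$ otherwise. Comparison with the average of her two strategies shows that her regret is at least $-\sum_t\sigma_i(t)v_i(t)$. In every round the environment can select a row with $-\sum_{i\in I}\sigma_i(t)v_i(t)\ge\operatorname{herdisc}V$. ∎

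**Proof of Theorem 3.** (a) Consider any sequence of outcomes of the form $g_{ia}(t)=-y(t)\xi_{ia}^{\mu(t)}$, with $y(t)=\pm1$. The strategies in use earn $-y(t)A(t)$ in total. The mixture defining $\Delta$ earns at least $-\Delta$ in each round, so the players' best fixed strategies together earn at least $-\Delta T$. Hence

$$\sum_{t<T}y(t)A(t)\le\Delta T+\operatorname{Reg}(T).\tag{8}$$

Take $y(t)=\operatorname{sgn}A(t)$ and apply Theorem 1 with $M=2D$.

(b) Call each application of (1) a *step*. The sequence of steps is itself a game covered by Theorem 1, and (8) holds for it. The attendance at a step is computed from the strategies that lead at that step.

Call a step *bad* if more than $\Lambda/2$ players are marginal. Apply the conditional form of Theorem 1(a) with $x=2\ln N$, and then (6). If $C_0$ is large, bad steps almost surely have upper frequency at most $N^{-2}$.

Consider a round with attendance $A$ and sign $y$. It consists of $k=\lceil|A|/\Lambda\rceil\le N$ steps, of which $\beta$ are bad, say. Let $A_0=A,A_1,\dots,A_{k-1}$ be the attendances at these steps. One step changes the attendance by at most twice the number of marginal players. Since $\Lambda(k-1)\le|A|$,

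$$\sum_{r<k}yA_r\ \ge\ k|A|-\tfrac12\Lambda k(k-1)-2N^2\beta\ \ge\ \tfrac12k|A|-2N^2\beta .$$

Sum this over rounds, and use (8) and Theorem 1(b). With $K=2(\Delta+C\sqrt{\ln s}\,S+3)$, we find that almost surely, for all large $T$,

$$\sum_{t<T}k(t)\big(|A(t)|-K\big)\le0 .$$

Every term is at least $-K(1+K/\Lambda)$. A term with $|A|\ge2K$ is at least $A^2/(2\Lambda)$. So the average of $A^2$ is eventually at most

$$4K^2+2K(\Lambda+K)\le C(\Delta+\Lambda)^2.$$

(c) Extra strategies can only reduce $\Delta$, so take $s=2$. Put $\omega_i=(\xi_{i1}+\xi_{i2})/2$ and $\zeta_i=(\xi_{i1}-\xi_{i2})/2$. These two vectors have the same symmetric law. By the minimax theorem,

$$\Delta=\max_{\|k\|_1\le1}\big(-X(k)\big),\qquad X(k)=\sum_i\max_a\,\xi_{ia}\cdot k=\sum_i\big(\omega_i\cdot k+|\zeta_i\cdot k|\big).$$

We have $\mathbb E(\zeta_i\cdot k)^2=\frac12\|k\|_2^2$ and $\mathbb E(\zeta_i\cdot k)^4\le\frac34\|k\|_2^4$. Hölder's inequality then gives $\mathbb EX(k)\ge N\|k\|_2/3$.

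Let $u=\sqrt{2N\ln^+(72^2D/N)}$, and note that $u\le CS$. Put $r=36u/N$ if $u>0$, and $r=D^{-1/2}$ if $u=0$. Define

$$\mathcal K=\{k:\|k\|_1\le1,\ \|k\|_2\le r\},\qquad W=\max_{k\in\mathcal K}\big(\mathbb EX(k)-X(k)\big).$$

Let $Y=\sum_i\zeta_i$. Symmetrization and contraction give $\mathbb EW\le3\,\mathbb E\max_{\mathcal K}Y\cdot k$. For $k\in\mathcal K$,

$$Y\cdot k\le u+r\Big(\sum_\mu\big[(|Y_\mu|-u)^+\big]^2\Big)^{1/2}.$$

By Hoeffding's inequality, each summand has expectation at most $4Ne^{-u^2/(2N)}$. Hence

$$\mathbb EW\le3u+6r\sqrt{DN}\,e^{-u^2/(4N)}\le Nr/6 .$$

To bound the variance of $W$, resample one player and evaluate at the old maximizer. The one-sided Efron–Stein inequality gives

$$\operatorname{Var}W\le2r^2\,\mathbb E\|\Xi\|_{\mathrm{op}}^2+4Nr^2\le Cr^2(N+D).$$

Here $\Xi$ is the $2N\times D$ matrix of all tables, and we used the standard bound $\mathbb E\|\Xi\|^2_{\mathrm{op}}\le C(N+D)$ for a matrix of independent signs. By Chebyshev's inequality, $W\le Nr/3$ with the stated probability.

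On that event, $X(k)\ge0$ for all $k\in\mathcal K$ with $\|k\|_2=r$. By homogeneity, $X(k)\ge0$ whenever $\|k\|_1\le1$ and $\|k\|_2\ge r$. Also $-X\le W$ on $\mathcal K$. If $u>0$, it follows that $\Delta\le Nr/3=12u\le CS$.

If $u=0$, which is the case $D\le N/72^2$, then $\mathcal K$ is a Euclidean ball. So $X\ge0$ everywhere and $\Delta=0$. ∎

**Proof of Theorem 4.** We design the tables so that the history passes through a chain of loops. The early loops erase the players' preferences one at a time, and the last loop traps the resulting crowd.

Write decisions as $0$ and $1$ in histories, and let $k=\lceil\sqrt m\rceil$. Consider the words of length $m$ that begin with $k$ zeros and have a one at positions $k+1,2k+1,\dots$ and at position $m$. They have $f=m-O(\sqrt m)$ free positions. Read cyclically, each word has exactly one run of $k$ zeros. So all rotations of all these words are distinct.

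List the words as $c_1,\dots,c_{2^f}$ in Gray code order, so that consecutive words differ in one position. Let $N=2^{f-1}-1$. We use the first $2N+1$ words.

The rotations of $c_l$ form *loop* $l$. The history moves around this loop as long as each winning decision repeats its oldest letter. For $l\le2N$, the *test history* of loop $l$ is the rotation whose oldest letter is at the position where $c_l$ and $c_{l+1}$ differ. The opposite winning decision at that history leads into loop $l+1$. The game starts in loop $1$.

The tables are defined as follows.

- At the test histories of loops $2i-1$ and $2i$, the two strategies of player $i$ disagree. Each other player's two strategies agree, and those players' decisions sum to zero. The signs are chosen so that loop $2i-1$ is left exactly when player $i$ uses strategy 2, and loop $2i$ exactly when she uses strategy 1.
- Number the histories of loop $2N+1$ as $0,\dots,m-1$ from its point of entry. At each of them, all players have the same pair of opposite decisions. The signs are chosen so that the loop continues if everyone uses strategy 2 at the even histories and strategy 1 at the odd ones.
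- At every other history, each player's two strategies agree. Their total is $\pm1$, with the sign that repeats the oldest letter.

Equal mixtures of the two strategies show that $\Delta\le1$.

Let $d_i=q_{i1}-q_{i2}$, so that player $i$ uses strategy 1 exactly when $d_i\ge0$. Before the last loop, $d_i$ changes only at her own test histories. There she decides the majority and loses. So $d_i$ falls by $2$ if $d_i\ge0$, and rises by $2$ otherwise.

Whatever the initial value of $d_i$, loop $2i-1$ is therefore left in finite time with $d_i<2$. Loop $2i$ is then left in finite time with $d_i\in[-2,0)$.

The last loop is thus entered with every $d_i\in[-2,0)$. All players use strategy 2 and lose, which moves every $d_i$ into $[0,2)$. They then all use strategy 1 and lose again. Since $m$ is even, this continues forever. ∎

## 5 Conclusion

We have determined how much regret a diverse population must suffer in the worst case. For a fixed number of strategies and $M\le2^N$ outcomes, the answer is of order $N/\sqrt T+S(N,M)$ per round, and independent players attain it. With two strategies and outcomes closed under a change of sign, the unavoidable long-run regret of each particular game is at least its hereditary discrepancy. The same players stay within a polylogarithmic factor of one plus that quantity.

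These results support the proposal of [3], with one amendment. Diversity supplied only at the start can be erased by the game. Diversity that is renewed limits the number of marginal players at every time, whatever the environment does.

Some questions about the MG remain. The lower bound of order $S$ uses an adversarial environment, and we do not show that the loss $\sqrt D$ is attained with real histories. For sign payoffs we bound the mean loss, and our variance bound needs linear payoffs. Finally, Theorem 4 uses designed tables, so it does not decide how well initial diversity alone performs with random ones.

## References

[1] D. Challet and Y.-C. Zhang, Emergence of cooperation and organization in an evolutionary game, *Physica A* 246, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Adaptive competition, market efficiency, and phase transitions, *Phys. Rev. Lett.* 82, 2203 (1999).

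[3] K. Y. M. Wong, S. W. Lim and P. Luo, Diversity and adaptation in large population games, arXiv:cond-mat/0308061 (2003).

[4] K. Y. M. Wong, S. W. Lim and Z. Gao, Effects of diversity on multi-agent systems: Minority games, arXiv:cond-mat/0501333 (2005).

[5] J. Hannan, Approximation to Bayes risk in repeated play, *Contributions to the Theory of Games* 3, 97 (1957).

[6] L. Devroye, G. Lugosi and G. Neu, Prediction by random-walk perturbation, *Proc. COLT*, 460 (2013).

[7] Z. Li and A. Tewari, Sampled fictitious play is Hannan consistent, arXiv:1610.01687 (2016).

[8] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289, 679 (1985).

[9] N. Bansal, Constructive algorithms for discrepancy minimization, *Proc. FOCS* (2010).

[10] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *Proc. FOCS* (2012).

[11] R. Eldan and M. Singh, Efficient algorithms for discrepancy minimization in convex sets, *Random Structures & Algorithms* 53, 289 (2018).

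[12] D. Dadush, H. Jiang and V. Reis, A new framework for matrix discrepancy: partial coloring bounds via mirror descent, *Proc. STOC* (2022).

[13] S. B. Hopkins, P. Raghavendra and A. Shetty, Matrix discrepancy from quantum communication, *Proc. STOC* (2022).

[14] J. Matoušek, A. Nikolov and K. Talwar, Factorization norms and hereditary discrepancy, *Int. Math. Res. Not.* 2020, 751 (2020).

[15] M. Kearns and Y. Mansour, Efficient Nash computation in large population games with bounded influence, *Proc. UAI* (2002).

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
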